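# OCCAM-SGD: Decentralized Stochastic Optimization at the Description Length of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In SPARQ-SGD, the copy of a node's model held by its neighbours is the sum of the compressed packets that the node has sent. When that copy is accurate, the packets describe a good model, so they cannot be shorter than the shortest such description. We ask how much longer a training run has to be. For smooth, strongly convex objectives with condition number $\kappa$, the answer is a factor of order $\kappa$.

Fix any binary code for models, and suppose that some $\varepsilon$-optimal model has a $B$-bit description. Our algorithm, OCCAM-SGD, finds an $O(\varepsilon)$-optimal model on any connected graph with $n$ nodes. It uses $O(\kappa B\log n)$ bits per link, up to a polylogarithmic term added to $B$, and it keeps the $O(\frac1{nT})$ rate of uncompressed SGD. The bound involves neither the dimension nor the heterogeneity of the data. Conversely, every protocol needs $\Omega(n\kappa B)$ bits in total in the worst case, even if the good model is a single sparse sign packet. In particular, acceleration cannot reduce the overhead to $\sqrt\kappa$.

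## 1 Introduction

Decentralized training methods save communication by sending shorter messages and by sending them less often. SPARQ-SGD, due to Singh, Data, George and Diggavi [1], does both. As in CHOCO-SGD [2], each node maintains a public copy of its model. When the model has moved far enough from the copy, the node sends a sparse, quantized correction.

In the convex experiment of [1], each correction touches 10 of 7840 coordinates, and the savings are large. The theory sees this compression only through a contraction factor, which is $k/d$ for $\mathrm{Top}_k$. It does not distinguish a problem whose solution needs a few packets from one whose solution needs all $d$ coordinates.

The public copy suggests a benchmark that makes this distinction. Imagine that someone who knows the minimizer chooses the packets. The number of bits needed is then the length of the shortest description of a good model. We ask:

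> *Can a network find a good model with about as many bits as it would take to write one down?*

A short solution need not be visible to any single node. With heterogeneous data, the local gradients and local minimizers can be dense and incompressible even when the global minimizer is sparse. The same holds for the noise and for the iterates of gradient descent. Section 5 gives a problem whose solution takes $\log_2 d$ bits and on which SPARQ-SGD must send about $d/2$ coordinates. We show that the benchmark can nevertheless be met within a factor $\Theta(\kappa)$ on any fixed graph.

**Related work.** Without structural assumptions, the cost of distributed strongly convex optimization scales as $d\log(1/\varepsilon)$ bits per node [3, 4]. See [5] for stochastic gradients and [6] for related problems. Sahu et al. [7] optimize a sparsifier over a whole run, for a fixed sequence of vectors to be compressed.

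Costs below the dimension are known under particular assumptions. Acharya et al. [8] obtain communication logarithmic in $d$ for linear models of small $\ell_1$ norm with identically distributed data. Gradient sketching exploits heavy coordinates [9] or a Hessian of small trace [10]. In sparse convex optimization, hard thresholding enlarges the sparsity by a factor $O(\kappa^2)$ [11], and adaptive regularization by $O(\kappa)$ [12]. These are bounds on the support of the output.

Closest in spirit is compressed sensing with a general code or prior [13, 14]. There one takes linear measurements of the compressible vector itself, which in our setting corresponds to $\kappa=1$. To our knowledge, no earlier result bounds the communication of general smooth, strongly convex optimization by the description length of the solution, or determines the dependence of such a bound on $\kappa$.

Several of our tools are classical. The algorithm combines dual averaging [15] with exponential weights having a second-order correction, as in MetaGrad [16]. Its error bound has the form of the index of resolvability [17]. The sketch uses common Gaussian directions [10], subtractive dither [18], two-stage sampling [19] and linear hashing of a sum [20, 21]. The lower bound embeds a search version of lopsided set disjointness [22], and uses query-to-communication lifting [23] and symmetrization [24].

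**Contributions.** There are $n\ge2$ nodes on a connected graph. Node $i$ can draw $T$ stochastic gradients of $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Theorem 1 bounds the error and the communication of OCCAM-SGD by the best tradeoff between accuracy and length in an arbitrary code. For a $k$-sparse minimizer, for instance, the leading cost per link is $O(\kappa\log n)$ times $k\log(ed/k)+k\log(1/\varepsilon)$, with the other parameters fixed. The main new step is an update rule that absorbs sketching noise whose total variance grows with $d$. Theorem 2 shows that the total communication is optimal on every graph up to the factor $\log n$.

**Paper organization.** Section 2 describes the algorithm and Section 3 states the results. Section 4 outlines the proofs, which are given in full in the appendices. Section 5 compares the algorithm with SPARQ-SGD on an example.

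## 2 Our Algorithm: OCCAM-SGD

We begin with the benchmark. Call $y$ *$\varepsilon$-optimal* if $f(y)-f^*\le\varepsilon$, where $f^*=\min f$.

**Definition 1 (Code).** A *code* is a nonempty countable set $\mathcal Y\subset\mathbb R^d$ with lengths $\ell(y)$ satisfying $\sum_y2^{-\ell(y)}\le1$. The *description length* of $f$ at accuracy $\varepsilon$ is

$$B_f(\varepsilon)=\min\{\ell(y): y\in\mathcal Y \text{ is }\varepsilon\text{-optimal}\}.$$

Let $\pi$ be the probability distribution proportional to $2^{-\ell(y)}$, so that $\pi(y)\ge2^{-\ell(y)}$.

Here are three examples, for an $L$-smooth $f$ whose minimizer $x^*$ has norm at most $R$.

1. *Packet lists.* Let $\ell(y)$ be the length of the shortest self-delimiting list of finite-precision $\mathrm{SignTop}_k$ packets with sum $y$. If a node of SPARQ-SGD has sent $b\ge1$ bits, its public copy has length $O(b)$.
2. *Sparse vectors.* If $x^*$ is $k$-sparse, a net on each support gives $B_f(\varepsilon)=O\big(k\log\frac{ed}k+k\log(2+\frac{LR^2}\varepsilon)\big)$.
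3. *Low-rank matrices.* If $x^*$ is a $d_1\times d_2$ matrix of rank $r$, the covering bound of [25] gives $B_f(\varepsilon)=O\big(r(d_1+d_2)\log(2+\frac{LR^2}\varepsilon)\big)$.

**Communication model.** The nodes know the code and share a public random string. We count every bit that crosses a link. Timing carries no information: the public string and the earlier bits on a link determine when its next bit is sent, and in which direction. Our algorithm uses the links of a fixed spanning tree.

**Threshold-regulated sketches.** Suppose node $i$ holds $g_i\in\mathbb R^d$, and let $g=\frac1n\sum_ig_i$. The following routines give all nodes a common estimate of $g$, at a cost governed by $\|g\|$, however large the individual $g_i$ are. Below, $K$ is the number of rounds of the algorithm and $\delta$ is its failure probability. Every call uses fresh public randomness.

$\mathsf{Sum}$ computes $z=\sum_iz_i$ from local vectors $z_i\in\mathbb Z^m$. Put $\mathrm{len}(z)=\sum_{j=1}^m2\log_2(2+2|z^{(j)}|)$, where $z^{(j)}$ is the $j$th entry. For $r=1,2,\dots$:

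- Draw $U_r$ uniformly from $[0,1)^m$. Add the numbers $\lfloor4n\langle U_r,z_i\rangle\rfloor$ modulo $4n$ up the tree, and send the total $h_r$ back down.
- A candidate $z'\in\mathbb Z^m$ *passes* this test if $4n\langle U_r,z'\rangle\in h_r+[0,n)$ modulo $4n$.
- If some $z'$ with $\mathrm{len}(z')+\log_2(2K/\delta)\le r$ has passed every test so far, return it, breaking ties by a fixed rule.

$\mathsf{Measure}(m,\Delta)$ draws $a_1,\dots,a_m\sim N(0,I_d)$ and dithers $U_{ij}$ uniform on $[0,1)$. The nodes apply $\mathsf{Sum}$ to the vectors $z_i$ below and return $u\in\mathbb R^m$:

$$z_i^{(j)}=\Big\lfloor\frac{\langle a_j,g_i\rangle}{\Delta\sqrt n}+U_{ij}\Big\rfloor,\qquad u_j=\frac\Delta{\sqrt n}\Big(z^{(j)}-\sum_i\big(U_{ij}-\tfrac12\big)\Big).$$

$\mathsf{Sketch}(\tau)$ first obtains $u^0=\mathsf{Measure}(3,\tau)$ and sets $m=1+\lfloor\|u^0\|^2/\tau^2\rfloor$. It then obtains $u=\mathsf{Measure}(m,\tau\sqrt m)$ and returns

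$$\tilde g=\frac1m\sum_{j=1}^mu_ja_j,\qquad v=\frac{\|u\|^2}{m^2}.$$

In SPARQ-SGD, a threshold on a local norm decides whether a node transmits. Here a threshold on the norm of the average decides how much the nodes transmit.

**Denoising.** For $w\in\mathbb R^d$ and $\alpha,\gamma>0$, let $\mathsf{Den}(w,\alpha,\gamma)$ be the point $x$ that equals the mean of the distribution

$$q(y)\propto\pi(y)\exp\Big(\langle w-\gamma x,y\rangle-\frac\alpha2\|y\|^2\Big). \tag{2}$$

Lemma 4 shows that this point exists and is unique. Computing it needs no communication.

The algorithm takes a *price* $\rho>0$, the amount of error that one bit of description is worth. With $\mu,\kappa,R$ as in Section 3, set

$$\Lambda=1+\ln\Big(1+\frac{\mu R^2}\rho\Big),\qquad\theta=\frac1{4\kappa},\qquad K=\Big\lceil\frac\Lambda\theta\Big\rceil,\qquad A_t=\frac{(1-\theta)^{K-t}}\rho,$$

$$\lambda_t=A_t-A_{t-1}=\theta A_t,\qquad\gamma_t=\frac{\mu A_t}2,\qquad\tau_t^2=\frac\mu{4\lambda_t},\qquad H_t=\Big\lceil\frac{T\sqrt{\lambda_t}}{2\sum_{s=1}^K\sqrt{\lambda_s}}\Big\rceil .$$

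> **Algorithm 1: OCCAM-SGD**
>
> Initialize $w_0=0$ and $\alpha_0=\gamma_0$. For $t=1,\dots,K$, at every node $i$:
>
> 1. Compute $x_t=\mathsf{Den}(w_{t-1},\alpha_{t-1},\gamma_{t-1})$.
> 2. Let $g_{i,t}$ be the average of $H_t$ stochastic gradients of $f_i$ at $x_t$.
> 3. Run $\mathsf{Sketch}(\tau_t)$ on $g_{1,t},\dots,g_{n,t}$ to obtain $(\tilde g_t,v_t)$.
> 4. Set $w_t=w_{t-1}-\lambda_t\tilde g_t+(\frac{\mu\lambda_t}2+\lambda_t^2v_t)\,x_t$ and $\alpha_t=\alpha_{t-1}+\lambda_t^2v_t$.
>
> Output $x_{\rm avg}=\sum_t\lambda_tx_t\big/\sum_t\lambda_t$.

All nodes hold the same iterates, which need not be codewords. If $T\ge2K$, each node draws at most $T$ stochastic gradients.

## 3 Main Results

**Assumptions.** (i) *Smoothness and strong convexity:* $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. (ii) *Bounded variance:* given the query point, the stochastic gradients are independent and unbiased, with variance at most $\sigma_i^2$ at node $i$. We write $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$. (iii) *Initial distance:* $\|x^*\|\le R$.

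We assume no bound on the gradients or on the differences between the $f_i$. All implied constants are absolute. Define

$$\mathcal R=\inf_{y\in\mathcal Y}\big\{f(y)-f^*+\rho\,\ell(y)\big\}+\rho\Lambda,\qquad\nu=\frac{\bar\sigma^2}{\mu nT}.$$

**Theorem 1 (Upper bound for every code).** *Fix a code, a connected graph, $\rho>0$, $\delta\in(0,1)$ and $T\ge2K$. Let $b$ be the largest number of bits that Algorithm 1 sends over a link. There is an event $\mathcal G$ of probability at least $1-\delta$ such that*

$$\mathbb E\big[(f(x_{\rm avg})-f^*)\mathbf 1_{\mathcal G}\big]\le5\mathcal R+26\nu,$$

$$\mathbb E[b\,\mathbf 1_{\mathcal G}]\le O(\kappa\log n)\Big(\frac{\mathcal R+\nu}\rho+\Lambda\log\frac K\delta\Big).$$

The proof is in Appendix B.3. The algorithm need not know which codeword, or which length, achieves the best tradeoff. If a bound on the length is known, we can choose the price accordingly.

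**Corollary 1.** *Let $\varepsilon>0$ with $\varepsilon\ge\nu$, and let $B\ge\max\{B_f(\varepsilon),\,1+\ln(1+\mu R^2/\varepsilon)\}$. Run Algorithm 1 with $\rho=\varepsilon/B$, $\delta=0.02$ and $T\ge2K$. With probability at least $0.9$, the output is $\Gamma_0\varepsilon$-optimal for an absolute constant $\Gamma_0$, and each link carries at most*

$$O(\kappa\log n)\,\big(B+\Lambda\log(2\kappa\Lambda)\big)\ \text{ bits.}$$

*Proof.* We have $\Lambda\le B+\ln B\le2B$, so $\mathcal R\le4\varepsilon$. Apply Markov's inequality at level $0.04$ to each bound of Theorem 1. ∎

**Remark 1 (Comparison with SPARQ-SGD).** The term $\nu$ is the leading term of the strongly convex rate in [1]. Take the code of packet lists. Suppose that on a given problem some run of SPARQ-SGD, with thresholds, step sizes and sparsity chosen in hindsight, produces an $\varepsilon$-optimal public copy from $b$ bits. Then $B_f(\varepsilon)=O(b)$, and Corollary 1 applies. It applies equally when the packets are chosen with knowledge of $x^*$.

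**Remark 2.** Here $\bar\sigma^2$ is the total variance over all coordinates. We do not claim the smaller statistical error that sparsity allows a centralized estimator. Attaining that error can require communication linear in $d$ [26].

We now show that the factor $\kappa$ is necessary.

**Theorem 2 (Lower bound for every protocol).** *There are absolute constants $c,C_0>0$ with the following property. Let $\Gamma\ge1$, $\kappa\ge C_0\Gamma$, $k\ge1$, $d\ge(\kappa k)^{257}$ and $\varepsilon=k/(32\Gamma)$. Consider the problems in which*

- *every $f_i$ is $1$-strongly convex and $\kappa$-smooth, and is known exactly to node $i$;*
- *$\|x^*\|^2\le2k$, and some $y\in\{0,1\}^d$ with $k$ ones is $\varepsilon$-optimal.*

*Fix a graph on $n\ge2$ nodes. Suppose that on each such problem, with probability at least $0.9$, a protocol sends at most $b$ bits in total and gives every node a $\Gamma\varepsilon$-optimal point. Then*

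$$b\ge c\,\frac{n\kappa k\log d}\Gamma .$$

The proof is in Appendix B.4. The vector $y$ is a single $\mathrm{SignTop}_k$ packet. The exponent $257$ comes from the lifting theorem that we quote.

**Corollary 2.** *In Theorem 2, take $\Gamma=\Gamma_0$ and $k\ge\log_2\kappa$. On every connected graph, the least possible $b$ is $\Omega(n\kappa k\log d)$ and $O(n\log n\cdot\kappa k\log d)$.*

*Proof.* Apply Corollary 1 with $B=k\log_2d$. Here $\Lambda=O(\log B)$ and $\log_2\kappa\le\sqrt B$, so $\Lambda\log(2\kappa\Lambda)=O(B)$. The tree has $n-1$ links. ∎

**Remark 3 (No acceleration).** When whole vectors are exchanged, $O(\sqrt\kappa\log(1/\varepsilon))$ aggregations suffice [27]. One might therefore hope for an overhead of $\sqrt\kappa$. Theorem 2 excludes this, even with exact gradients and unlimited computation.

**Remark 4 (Free silence).** The bit counts in [1] do not charge for silence. For such protocols with $T$ time slots, Theorem 2 holds with the bound divided by $O(\log(nT))$. The two players in the proof need only announce, before each transmission, the slot and link in which each would next speak. This simulation is standard [28].

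## 4 Proof Outlines

### 4.1 Proof Outline of Theorem 1

We analyze the *ideal run*, in which every call of $\mathsf{Sum}$ returns the true sum $z$ and is charged

$$2\lceil\log_24n\rceil\,\big\lceil\mathrm{len}(z)+\log_2(2K/\delta)\big\rceil \tag{3}$$

bits per link. With probability at least $1-\delta$, the actual run has the same iterates and costs no more.

The squared error of a sketch can be of order $d\tau^2$, which is too large for the usual analysis of SGD. The first lemma separates it into a small part and a part that is small in each fixed direction.

**Lemma 1 (The sketch).** *Fix $g_1,\dots,g_n$ with mean $g$. In the ideal run, the output of $\mathsf{Sketch}(\tau)$ can be written as $\tilde g=g'+\xi$, where:*

1. *$\mathbb E\tilde g=g$ and $\mathbb Ev\le2\tau^2$;*
2. *$\mathbb E\|g'\|^2\le\|g\|^2+3\tau^2$;*
3. *$\mathbb E\exp(\langle\xi,s\rangle-\frac v2\|s\|^2)\le1$ for every $s\in\mathbb R^d$;*
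4. *the expected charge per link is $O(\log n)\big(\|g\|^2/\tau^2+\log(K/\delta)\big)$.*

Fix a codeword $y$. Let $q_{t+1}$ be the distribution (2) for $(w_t,\alpha_t,\gamma_t)$, and let $x_{t+1}$ be its mean. We use the potential

$$\Phi_t=\ln\frac1{q_{t+1}(y)}+\frac{\mu A_t}4\|y-x_{t+1}\|^2\ \ge0 .$$

The quadratic term handles $g'$, as in ordinary dual averaging. The logarithmic term handles $\xi$. It involves only the inner products of $\xi$ with individual directions, so the dimension does not enter.

Write $g_t=\frac1n\sum_ig_{i,t}$, and let $\mathbb E_t$ denote expectation given everything before round $t$.

**Lemma 2 (One round).** *In the ideal run, $\Phi_0\le\ell(y)+\frac{\mu A_0}2\|y\|^2$, and*

$$\mathbb E_t\Phi_t\le\Phi_{t-1}-\lambda_t\big(f(x_t)-f(y)\big)+\frac{\lambda_t}{4L}\mathbb E_t\|g_t\|^2+\frac{3\theta}4 .$$

Summing this inequality bounds $\sum_t\lambda_t\mathbb E[f(x_t)-f^*]$, and hence the error. The same sum bounds the communication. Round $t$ uses about $\|g_t\|^2/\tau_t^2$ measurements, and apart from gradient noise this is at most $8\kappa\lambda_t(f(x_t)-f^*)$. An expensive round therefore produces a proportionally large expected decrease in the potential. This is why $\ell(y)$ is paid for once over the run, rather than once at each scale of accuracy.

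### 4.2 Proof Outline of Theorem 2

Half of the nodes jointly hold a linear term that rewards a set $S$ of about $\kappa k/\Gamma$ coordinates. The other half hold smoothed absolute-value penalties that almost cancel the reward on all but $k$ of them. Each cancelled coordinate is worth only $O(1/\kappa)$, so the indicator of the $k$ remaining coordinates is nearly optimal.

Finding those coordinates is a search problem, and the lifting theorem shows that it costs $\Omega(\log d)$ bits per element of $S$. Splitting the linear term into random shares forces a typical node of the first half to pay this whole cost.

## 5 An Example

We report no numerical experiments, but the following comparison can be made by hand. Take two nodes with exact gradients. Let $\zeta=d^{-1/2}(1,\dots,1)$ and

$$f_1(x)=\tfrac12\|x-e_1\|^2+\langle\zeta,x\rangle,\qquad f_2(x)=\|x-e_1\|^2-\langle\zeta,x\rangle .$$

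Then $f(x)=\frac34\|x-e_1\|^2$. With the code consisting of the $d$ standard basis vectors, Corollary 1 gives error $O(\varepsilon)$, for small $\varepsilon$, with $O(\log d+\log\frac1\varepsilon\log\log\frac1\varepsilon)$ bits.

Now start SPARQ-SGD at zero, with any sparsifier, thresholds and synchronization times. As in [1, Theorem 1], use step sizes $\eta_t=8/(a+t)$ with $a\ge64$, and average over time with weights $(a+t)^2$. Let $T\ge4a$.

Suppose that neither node ever sends coordinate $j\ne1$. Its public copies stay at zero, so the consensus step does not affect it. With $P_t=\prod_{s<t}(1-\eta_s)\le(\frac a{a+t})^2$, its value at node 1 is $-\zeta_j(1-P_t)$, and its value at node 2 is at most $\zeta_j/2$. The weighted average of $P_t$ is at most $3a^2/T^2\le\frac14$. Hence coordinate $j$ of the output is at most $-\zeta_j/8$.

If at most $d/2-1$ coordinates are ever sent, at least $d/2$ coordinates are of this kind. The error is then at least $\frac34\cdot\frac12\cdot\frac1{64}=\frac3{512}$, however large $T$ is.

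## 6 Conclusion

For smooth, strongly convex objectives, the communication of an entire training run can be bounded by the description length of a good solution. On a fixed graph, the optimal overhead is $\Theta(\kappa)$, and the rate of uncompressed SGD is preserved.

These results count bits only. OCCAM-SGD uses shared randomness and repeated passes over a spanning tree, and both $\mathsf{Sum}$ and $\mathsf{Den}$ can take exponential time as written. We leave open a practical implementation, the remaining factor $\log n$, and the corresponding question for stationary points of non-convex objectives.

## Appendix A: Some Helpful Facts

**Fact 1.** Under Assumption (i), $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$ and $\frac\mu2\|x-x^*\|^2\le f(x)-f^*$.

**Fact 2 (Gibbs inequality).** For distributions $p,q$ and a $p$-integrable function $h$,

$$\mathrm{KL}(p\|q)+\mathbb E_ph\ge-\ln\mathbb E_qe^{-h}.$$

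**Fact 3 (Dither).** Let $c\in\mathbb R$ and let $U$ be uniform on $[0,1)$. Then $\lfloor c+U\rfloor$ has mean $c$ and variance at most $\frac14$. Moreover, $\lfloor c+U\rfloor-U+\frac12-c$ is uniform on $(-\frac12,\frac12]$.

**Fact 4.** If $Z\sim N(0,I_3)$ and $c\in\mathbb R^3$, then $\mathbb E\|Z+c\|^{-2}\le\mathbb E\|Z\|^{-2}=1$. The inequality holds because a noncentral $\chi^2$ variable stochastically dominates the central one.

**Fact 5 (Lifting [23]).** Let $D=N^{256}$, and let $P$ be a partial function or a search problem on $\{0,1\}^N$. Give Alice tables $\chi_1,\dots,\chi_N\in\{0,1\}^D$ and give Bob pointers $j_1,\dots,j_N\in[D]$. Suppose a public-coin protocol with at most $b$ bits solves $P$ on $(\chi_1(j_1),\dots,\chi_N(j_N))$ with probability at least $p$, for every valid input. Then a randomized decision tree with $O(b/\log N)$ queries solves $P$ with probability at least $p-o(1)$, where $o(1)\to0$ as $N\to\infty$.

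## Appendix B: Omitted Details from Section 3

### B.1 Proof of Lemma 1

We first justify the ideal run.

**Lemma 3.** *On any input, $\mathsf{Sum}$ sends at most (3) bits per link, and it is wrong with probability at most $\delta/(2K)$.*

*Proof.* Each floor loses an amount in $[0,1)$, so the true sum $z$ passes every test. The routine therefore stops by test $\lceil\mathrm{len}(z)+\log_2(2K/\delta)\rceil$. Each test sends one residue in each direction over each link of the tree.

If $z'\ne z$ passes test $r$, then $4n\langle U_r,z'-z\rangle\in(-n,n)$ modulo $4n$. Since $z'-z$ is a nonzero integer vector, this quantity is uniform modulo $4n$. These events thus have probability $\frac12$, and they are independent over $r$. So $z'$ is returned with probability at most $2^{-\mathrm{len}(z')}\delta/(2K)$. Finally,

$$\sum_{z'\in\mathbb Z^m}2^{-\mathrm{len}(z')}=\Big(\sum_{j\in\mathbb Z}\frac1{4(1+|j|)^2}\Big)^m\le1 .\qquad∎$$

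*Proof of Lemma 1.* Consider $\mathsf{Measure}(m,\Delta)$. Apply Fact 3 conditionally on the directions $a_j$. This gives

$$u_j=\langle a_j,g\rangle+e_j,$$

where the $e_j$ are independent of one another and of all the directions, with mean zero and variance $\Delta^2/12$. It also gives $\mathbb E(z^{(j)})^2\le n(\|g\|^2/\Delta^2+\frac14)$. By Jensen's inequality,

$$\mathbb E\,\mathrm{len}(z)=O\big(m\log n+m\|g\|^2/\Delta^2\big). \tag{4}$$

The first call determines $m$. Since $\|u^0\|^2/\tau^2<m\le1+\|u^0\|^2/\tau^2$, we have

$$\mathbb E\frac{\|g\|^2}m\le\tau^2,\qquad\mathbb Em\le2+\frac{3\|g\|^2}{\tau^2}. \tag{5}$$

The first bound is trivial if $g=0$, and otherwise follows from Fact 4 after conditioning on $e_1,e_2,e_3$. Both calls have $m/\Delta^2\le3/\tau^2$. Hence (3), (4) and (5) prove part 4.

Now condition on $m$ and consider the second call, where $\mathbb Ee_j^2=m\tau^2/12$. We have $\mathbb E[u_ja_j\mid m]=g$ and $\mathbb E[v\mid m]=\|g\|^2/m+\tau^2/12$. With (5), this proves part 1.

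Let $\hat g=g/\|g\|$, or any unit vector if $g=0$. Write $a_j=\zeta_j\hat g+a_j^\perp$ with $a_j^\perp\perp\hat g$, and set

$$g'=\frac1m\sum_j(\|g\|\zeta_j+e_j)\,\zeta_j\,\hat g,\qquad\xi=\frac1m\sum_ju_ja_j^\perp .$$

Given $m$, the vector $g'$ has mean $g$ and variance $2\|g\|^2/m+\tau^2/12$. With (5), this proves part 2.

Given $m$ and all the $\zeta_j$ and $e_j$, the number $v$ is fixed and $\xi\sim N(0,v(I-\hat g\hat g^\top))$. This proves part 3. ∎

### B.2 Proof of Lemma 2

Below, $p$ ranges over the distributions on $\mathcal Y$ with finite second moment. We write $\bar p$ for the mean of $p$, and $Y$ for a random codeword.

**Lemma 4.** *The point $x=\mathsf{Den}(w,\alpha,\gamma)$ exists and is unique. Let $q$ be as in (2), and suppose*

$$\Psi(p)=\mathrm{KL}(p\|\pi)+\frac\alpha2\mathbb E_p\|Y\|^2+\frac\gamma2\|\bar p\|^2-\langle w,\bar p\rangle+\text{const}. \tag{6}$$

*Then*

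$$\Psi(p)=\min\Psi+\mathrm{KL}(p\|q)+\frac\gamma2\|\bar p-x\|^2. \tag{7}$$

*Proof.* The function $Z(s)=\mathbb E_\pi e^{\langle s,Y\rangle-\alpha\|Y\|^2/2}$ is finite, smooth and log-convex. The equation defining $x$ is $x=\nabla\ln Z(w-\gamma x)$. This is the stationarity condition of the strongly convex function $\ln Z(w-\gamma x)+\frac\gamma2\|x\|^2$, so it has exactly one solution. Next,

$$\mathrm{KL}(p\|q)=\mathrm{KL}(p\|\pi)-\langle w-\gamma x,\bar p\rangle+\frac\alpha2\mathbb E_p\|Y\|^2+\ln Z(w-\gamma x).$$

Adding $\frac\gamma2\|\bar p-x\|^2$ gives $\Psi(p)$ up to a constant. The two terms $\mathrm{KL}(p\|q)$ and $\frac\gamma2\|\bar p-x\|^2$ are nonnegative and vanish at $p=q$, which identifies the constant. ∎

*Proof of Lemma 2.* Define

$$\Psi_0(p)=\mathrm{KL}(p\|\pi)+\frac{\mu A_0}4\big(\mathbb E_p\|Y\|^2+\|\bar p\|^2\big),$$

$$\Psi_t(p)=\Psi_{t-1}(p)+\lambda_t\langle\tilde g_t,\bar p-x_t\rangle+\frac{\mu\lambda_t}4\|\bar p-x_t\|^2+\frac{\lambda_t^2v_t}2\mathbb E_p\|Y-x_t\|^2 .$$

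Expanding the squares and comparing with step 4 of Algorithm 1 shows that $\Psi_t$ has the form (6) with parameters $(w_t,\alpha_t,\gamma_t)$. Let $V_t=\min\Psi_t$, and let $p_y$ be the point mass at $y$. By (7),

$$\Phi_t=\Psi_t(p_y)-V_t .$$

Since $V_0\ge0$ and $\ln(1/\pi(y))\le\ell(y)$, the bound on $\Phi_0$ follows.

*The change at $p_y$.* By Lemma 1(1), $\mathbb E_t\tilde g_t=\nabla f(x_t)$ and $\frac12\lambda_t^2\mathbb E_tv_t\le\lambda_t^2\tau_t^2=\mu\lambda_t/4$. Strong convexity then gives

$$\mathbb E_t\Psi_t(p_y)-\Psi_{t-1}(p_y)\le\lambda_t\Big(\langle\nabla f(x_t),y-x_t\rangle+\frac\mu2\|y-x_t\|^2\Big)\le\lambda_t\big(f(y)-f(x_t)\big). \tag{8}$$

*The change of the minimum.* Write $\tilde g_t=g_t'+\xi_t$ as in Lemma 1, and apply (7) to $\Psi_{t-1}$. For every $p$,

$$\begin{aligned}\Psi_t(p)-V_{t-1}={}&\Big[\lambda_t\langle g_t',\bar p-x_t\rangle+\frac{\mu A_t}4\|\bar p-x_t\|^2\Big]\\&+\Big[\mathrm{KL}(p\|q_t)+\mathbb E_p\Big(\lambda_t\langle\xi_t,Y-x_t\rangle+\frac{\lambda_t^2v_t}2\|Y-x_t\|^2\Big)\Big].\end{aligned}$$

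The first bracket is at least $-\lambda_t^2\|g_t'\|^2/(\mu A_t)=-\lambda_t\|g_t'\|^2/(4L)$. By Fact 2, the second is at least $-\ln M_t\ge1-M_t$, where

$$M_t=\mathbb E_{Y\sim q_t}\exp\Big(-\lambda_t\langle\xi_t,Y-x_t\rangle-\frac{\lambda_t^2v_t}2\|Y-x_t\|^2\Big).$$

Both $q_t$ and $x_t$ are determined before round $t$. Applying Lemma 1(3) to each codeword therefore gives $\mathbb E_tM_t\le1$. Minimize over $p$, take expectations, and use Lemma 1(2) together with $\lambda_t\tau_t^2/(4L)=\theta/4$:

$$\mathbb E_tV_t\ge V_{t-1}-\frac{\lambda_t}{4L}\mathbb E_t\|g_t\|^2-\frac{3\theta}4. \tag{9}$$

Subtracting (9) from (8) proves the lemma. ∎

### B.3 Proof of Theorem 1

Couple the actual and ideal runs by giving them the same randomness. The ideal run does not depend on the test vectors of $\mathsf{Sum}$. Let $\mathcal G$ be the event that all $2K$ calls of $\mathsf{Sum}$ are correct on the inputs of the ideal run. By Lemma 3, $\Pr(\mathcal G)\ge1-\delta$. On $\mathcal G$, the two runs have the same iterates, and the actual cost is at most the ideal charge. It suffices to bound the expected error and charge of the ideal run.

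Put $A=1/\rho$, $\varepsilon_y=f(y)-f^*$ and $E_t=\mathbb Ef(x_t)-f^*$. By Fact 1 and Assumption (ii),

$$\mathbb E\|g_t\|^2\le2LE_t+\frac{\bar\sigma^2}{nH_t}. \tag{10}$$

All expectations are finite by induction, because $\mathbb E\Phi_{t-1}<\infty$ implies $\mathbb E\|x_t\|^2<\infty$.

Since $1-\sqrt{1-\theta}\ge\theta/2$, we have $\sum_t\sqrt{\lambda_t}\le2\sqrt{A/\theta}$. Hence

$$\sum_t\frac{\lambda_t\bar\sigma^2}{nH_t}\le\frac{2\bar\sigma^2}{nT}\Big(\sum_t\sqrt{\lambda_t}\Big)^2\le\frac{8A\bar\sigma^2}{\theta nT}=32LA\nu. \tag{11}$$

Sum Lemma 2 over $t$, and use $\Phi_K\ge0$, (10) and (11):

$$\frac12\sum_t\lambda_tE_t\le\Phi_0+(A-A_0)\varepsilon_y+8A\nu+\frac34\theta K .$$

The choice of $K$ gives $\theta K\le\Lambda+\frac14$ and $A_0\le Ae^{-\Lambda}$. In particular, $A_0\le A/e$ and $\mu A_0R^2\le1/e$. Fact 1 gives $\|y\|^2\le2R^2+4\varepsilon_y/\mu$, so

$$\Phi_0\le\ell(y)+\frac1e+2A_0\varepsilon_y .$$

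As $\Lambda\ge1$, we obtain $\frac12\sum_t\lambda_tE_t\le1.4\,(\ell(y)+A\varepsilon_y+\Lambda)+8A\nu$. Taking the infimum over $y$,

$$\sum_t\lambda_tE_t\le A\,(2.8\,\mathcal R+16\nu). \tag{12}$$

*Error.* We have $\sum_t\lambda_t=A-A_0\ge0.63A$. By convexity and (12), $\mathbb Ef(x_{\rm avg})-f^*\le5\mathcal R+26\nu$.

*Communication.* By (10), (11) and (12),

$$\sum_t\frac{\mathbb E\|g_t\|^2}{\tau_t^2}=\frac4\mu\sum_t\lambda_t\mathbb E\|g_t\|^2\le8\kappa\sum_t\lambda_tE_t+128\kappa A\nu=O\big(\kappa A(\mathcal R+\nu)\big).$$

Lemma 1(4) and $K=O(\kappa\Lambda)$ complete the proof. ∎

### B.4 Proof of Theorem 2

Let $r=\lfloor\kappa/(32\Gamma)\rfloor$, $N=\lfloor d^{1/257}\rfloor$ and $D=N^{256}$. Then $kr\le N$ and $krD\le d$. By the choice of $C_0$, we may assume that $r$, and hence $N$, exceeds any given absolute constant.

**Step 1: a search problem.** The problem $P$ has $N$ input bits. The first $kr$ form $k$ groups of $r$ positions, and the others are ignored. Each group contains exactly one zero. The task is to name one position in each group so that at least $k/2$ of the named positions hold zeros.

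We claim that success probability $\frac23$ requires $Q\ge kr/96$ queries. Place the zeros uniformly and independently, and consider a deterministic tree with at most $Q$ queries.

Fix a group, and condition on the bits outside it. If the tree sees only ones in this group, it follows a fixed sequence of queries and gives a fixed answer. Suppose it finds the zero while making at most $r/8$ queries in the group. Then the zero is either that fixed answer or one of the first $r/8$ positions of the group in that sequence. This has probability at most $\frac18+\frac1r\le\frac14$.

At most $8Q/r$ groups receive more than $r/8$ queries. So the expected number of correct groups is at most $k/4+8Q/r$, and by averaging this also holds for randomized trees. Success probability $\frac23$ makes this expectation at least $k/3$, which proves the claim.

By Fact 5, a two-party protocol that solves the lifted problem with probability $0.8$ needs at least $c_1kr\log N$ bits, for an absolute constant $c_1>0$.

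**Step 2: the objective.** Assign a block of $D$ coordinates of $\mathbb R^d$ to each of the $kr$ positions. Alice's tables give a bit $\chi_j$ for every coordinate $j$ in these blocks. Put $\chi_j=0$ elsewhere. Bob's pointers give a set $S$ with one coordinate in each block. In each group, exactly one $j\in S$ has $\chi_j=0$.

Let $\beta=(\kappa-1)/2$. Let $h(s)=\beta s^2/2$ for $|s|\le1/\beta$, and $h(s)=|s|-1/(2\beta)$ otherwise. Define

$$f(x)=\frac12\|x\|^2-\langle\mathbf 1_S,x\rangle+\sum_j\chi_jh(x_j). \tag{13}$$

This function is separable, and its minimizer is

$$x_j^*=\begin{cases}0,&j\notin S,\\1,&j\in S,\ \chi_j=0,\\2/(\kappa+1),&j\in S,\ \chi_j=1.\end{cases}$$

In particular, $\|x^*\|^2\le2k$. Setting a coordinate of the third kind to zero increases $f$ by $1/(\kappa+1)$. So the indicator $y$ of the $k$ coordinates of the second kind satisfies $f(y)-f^*=k(r-1)/(\kappa+1)\le\varepsilon$.

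Let $\hat x$ be $\Gamma\varepsilon$-optimal. Then $\|\hat x-x^*\|^2\le2\Gamma\varepsilon=k/16$. In each group, name a position whose block contains a largest coordinate of $\hat x$ in that group. Within a group, the unit coordinate of $x^*$ exceeds every other by at least $\frac12$. A wrong answer thus contributes at least $\frac18$ to $\|\hat x-x^*\|^2$. At most $k/2$ answers are wrong, so $\hat x$ yields a solution of $P$.

**Step 3: distributing the objective.** Split the nodes into sets $V_1$ and $V_2$ of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor\ge n/3$. With public coins, draw a uniform node $I\in V_2$ and independent vectors $\zeta_i\sim N(0,M^2I_d)$ for $i\in V_2$. Let $\bar\zeta$ be their mean, and put

$$s_i=\zeta_i-\bar\zeta+n\mathbf 1_S\,\mathbf 1\{i=I\}.$$

Set

$$f_i(x)=\frac12\|x\|^2+\frac n{n_1}\sum_j\chi_jh(x_j)\quad(i\in V_1),\qquad f_i(x)=\frac12\|x\|^2-\langle s_i,x\rangle\quad(i\in V_2).$$

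These functions average to (13). Each is $1$-strongly convex and $\kappa$-smooth, so the problem belongs to the class in the theorem.

Fix the inputs of Alice and Bob. Given $I$, the tuple $(s_i)$ is an isotropic Gaussian of variance $M^2$ on the affine space $\{\sum_is_i=n\mathbf 1_S\}$. Its mean depends on $I$ but not on $M$. For large $M$, the joint law of $I$ and $(s_i)$ is therefore within $0.01$, in total variation, of the product of its marginals.

In a run with at most $b$ bits, at most a tenth of the nodes of $V_2$ have more than $20b/n_2\le60b/n$ bits on their links. Hence, with probability at least $0.9\cdot0.9-0.01=0.8$, the protocol succeeds and at most $60b/n$ bits cross the links of node $I$.

**Step 4: the simulation.** Bob simulates node $I$, and Alice simulates all the other nodes. Each player knows the functions that this requires. They exchange the bits that cross the links of $I$, and they abort if more than $60b/n$ are needed. Alice decodes the output of a node in $V_1$ as in Step 2, and announces the answer with $k\lceil\log_2r\rceil$ bits. This solves the lifted problem with probability at least $0.8$, so

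$$\frac{60b}n+k\lceil\log_2r\rceil\ge c_1kr\log N .$$

Since $r\le N$ and $r$ is large, the second term on the left is at most half of the right side. Finally, $r=\Omega(\kappa/\Gamma)$ and $\log N=\Omega(\log d)$, which gives $b=\Omega(n\kappa k\log d/\Gamma)$. ∎
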